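\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Cooperative Nearest-Neighbor Control: Short Proofs and a Corrected Consensus Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter revisits the results of Almuzakki and Jayawardhana on single integrators that communicate over a connected undirected graph. Each agent has a finite set of actions which contains zero and whose convex hull has zero in its interior. One short lemma handles both the consensus and the distance-based formation problem, without an invariance principle. The original consensus radius $\delta$, the sum of the agents' Voronoi radii, is false for general graphs. We prove that the agents stop in finite time with error at most $\frac12\sqrt R\,\delta$, where $R$ is the largest effective resistance of the graph. The factor is optimal, so the original claim holds for all action sets exactly when $R\le4$. For formations, we prove the original local statement, with finite-time stopping, on an explicit neighborhood that depends on the action sets. An example shows that this dependence cannot be removed in general.
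\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} and distance-based formation problems are commonly solved by letting every agent descend the gradient of a shared potential. When sensors or actuators admit only discrete values, the gradient cannot be followed exactly, and one asks how close to the goal the agents end up. For consensus with uniformly quantized states, \cite{CDF} gives an error bound in terms of the Laplacian spectrum. Finite-time practical consensus under self-triggered ternary inputs is proved in \cite{DF}, and rigid formations with quantized distance measurements are analyzed in \cite{Sun}.

Nearest-neighbor control \cite{AJT} replaces a nominal input by the closest point of a given finite set. In \cite{AJ}, Almuzakki and Jayawardhana apply it to single integrators on a connected undirected graph, under assumption (A1) below, and state two main results.
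\begin{itemize}
\item \emph{Consensus} \cite[Prop.~1]{AJ}. The relative position vector $z$ approaches the ball of radius $\delta=\sum_i\delta_i$, where $\delta_i$ bounds the Voronoi cell of the zero action of agent $i$.
\item \emph{Formation} \cite[Prop.~2]{AJ}. From a neighborhood of the desired shape, $\dot z\to0$, and the distance error $e$ approaches some ball with $\dot e\to0$.
\end{itemize}
Each proof evaluates a set-valued Lyapunov derivative, passes to an invariant set, and estimates that set through a lemma on the incidence matrix. We know of no other proof.

In this letter, we derive both convergence results from one observation: the potential remains nonincreasing after any linear function with slope in the product of the zero Voronoi cells is added to it. Two choices of the slope show that the agents stop. No invariant set, compactness argument or subspace decomposition enters the proofs.

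The results of \cite{AJ} need two corrections. First, the consensus claim cannot be proved as printed, because it fails on a path with six agents. We prove the optimal multiple of $\delta$ for every connected graph. This yields the printed claim on precisely those graphs where it holds for all action sets. Second, the formation statement leaves its neighborhood and its radius unspecified. We prove that statement, but with our own neighborhood and radius, since the ones that appear inside the original proof are not valid in general.

Several ingredients are known. The first inequality in \eqref{eq:key} is from \cite{AJT} and is also the starting point of \cite{AJ}. Bounding an arrival time by a uniform decay rate is standard, and is done for ternary inputs in \cite{DF}. Bounding displacement by dissipated energy, as in \eqref{eq:length}, is borrowed from the theory of dry friction \cite{AAC,Cabot}. Comparing a solution with an equilibrium is the classical monotonicity argument \cite{Brezis}, and effective resistance is a standard tool for energy estimates on graphs \cite{DS}. Our contribution is their combination, together with the examples. The proofs invoke no result from these works.

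Section~\ref{sec:prelim} sets up the two problems, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:ex} gives the examples that make the corrections necessary, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\B_a$ for the closed ball of radius $a$ about the origin, and $\nu_1,\dots,\nu_m$ for the standard basis of $\R^m$.

Throughout, $\cG$ is a connected undirected graph with $N\ge2$ vertices, $M$ edges, incidence matrix $B\in\R^{N\times M}$ and Laplacian $L=BB^\top$. The least positive eigenvalue of $L$ is $\lambda_2$. Agent $i$ obeys $\dot x_i=u_i\in\R^m$. With $\bar B=B\otimes I_m$, the vector $z=\bar B^\top x$ lists the relative positions $z_1,\dots,z_M\in\R^m$ along the edges.

\subsection{Multi-Agent Consensus}

The nominal consensus input is $-\nabla V(x)$, where
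\[
V(x)=\tfrac12\|z\|^2,\qquad \nabla V(x)=\bar Bz .
\]
The graph enters our error bound through the number
\begin{equation}\label{eq:R}
R:=\max_{a,b}\ \max_{\xi\in\R^N,\ B^\top\xi\ne0}\frac{(\xi_a-\xi_b)^2}{\|B^\top\xi\|^2}.
\end{equation}
This is the largest effective resistance between two vertices when all edges are unit resistors, but only the definition \eqref{eq:R} will be used.

\subsection{Distance-Based Multi-Agent Formation Control}

Given desired distances $d_k>0$, let $e\in\R^M$ have entries $e_k=\|z_k\|^2-d_k^2$, and let $D_z$ be the block-diagonal matrix with blocks $z_1,\dots,z_M$. The nominal formation input is $-\nabla J(x)$, where
\[
J(x)=\tfrac14\|e\|^2,\qquad \nabla J(x)=\bar BD_ze .
\]

\subsection{Nearest-Neighbor Map}

As in \cite{AJ}, the action sets satisfy the following assumption.
\begin{itemize}
\item[(A1)] Each $\cU_i\subset\R^m$ is finite and contains $0$, and $0$ is an interior point of $\conv\cU_i$.
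\end{itemize}
Let $\phi_i(\eta):=\argmin_{u\in\cU_i}\|u-\eta\|$ be the set of actions nearest to $\eta$. Expanding squares shows that the Voronoi cell $\{w:0\in\phi_i(w)\}$ of the zero action is
\begin{equation}\label{eq:cell}
C_i=\{w\in\R^m:\ip{w}{u}\le\tfrac12\|u\|^2\ \text{ for all }u\in\cU_i\}.
\end{equation}
It is bounded, because $\B_a\subset\conv\cU_i$ gives $a\|w\|\le\frac12\max_{u\in\cU_i}\|u\|^2$ for $w\in C_i$. Fix any $\delta_i$ with $C_i\subset\B_{\delta_i}$, and put
\[
\delta:=\sum_{i=1}^N\delta_i,\qquad C:=C_1\times\dots\times C_N .
\]
Let $r>0$ be the least norm of a nonzero action of any agent. By \eqref{eq:cell}, we have $\B_{r/2}\subset C$.

For $P=V$ or $P=J$, the closed-loop system is
\begin{equation}\label{eq:loop}
\dot x_i\in\conv\phi_i(y_i),\quad i=1,\dots,N,\qquad y:=-\nabla P(x).
\end{equation}
This is the Krasovskii regularization used in \cite{AJ}, since $\phi_i(\eta')\subset\phi_i(\eta)$ for all $\eta'$ near $\eta$.\footnote{In \cite{AJ} the inclusion is written for $z$. Each of its solutions with $z(0)=\bar B^\top x(0)$ comes from a solution of \eqref{eq:loop}: integrate the admissible velocity $v(t)$ of least norm with $\bar B^\top v(t)=\dot z(t)$.} A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{eq:loop} almost everywhere. Our results hold for every solution, and uniqueness is not assumed.

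\section{Main Results}\label{sec:main}

We begin with the lemma that contains all the dynamics.

\begin{lem}\label{lem:main}
Assume (A1), let $P\ge0$ be continuously differentiable, and let $x$ be a solution of \eqref{eq:loop}. Then, for all $0\le s\le t$ and $w\in C$,
\begin{align}
\ip{w}{x(t)-x(s)}&\le P(x(s))-P(x(t)),\label{eq:tilt}\\
\tfrac r2\|x(t)-x(s)\|&\le P(x(s))-P(x(t)).\label{eq:length}
\end{align}
Moreover, there is a first time $T$ with $y(T)\in C$, and $T\le2P(x(0))/r^2$.
\end{lem}

\begin{proof}
An action $u\in\phi_i(y_i)$ is at least as close to $y_i$ as $0$ is. Together with \eqref{eq:cell}, this gives
\begin{equation}\label{eq:key}
\ip{y_i}{u}\ge\tfrac12\|u\|^2\ge\ip{w_i}{u}.
\end{equation}
At almost every time, $\dot x_i$ is a convex combination of such actions, so
\[
-\dot P=\sum_i\ip{y_i}{\dot x_i}\ge\ip{w}{\dot x}.
\]
Integration gives \eqref{eq:tilt}, and maximizing over $w\in\B_{r/2}$ gives \eqref{eq:length}.

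By \eqref{eq:key}, each term of the sum is nonnegative. If $y_i\notin C_i$, then $0\notin\phi_i(y_i)$ and the $i$th term is at least $r^2/2$. Thus $\dot P\le-r^2/2$ as long as $y\notin C$. Since $P\ge0$ and $C$ is closed, the last claim follows.
\end{proof}

\subsection{Consensus With Finite Sets of Actions}

\begin{prop}\label{prop:cons}
Let $\cG$ be connected, assume (A1), and take $P=V$. Every solution of \eqref{eq:loop} is constant from a time $T\le\|z(0)\|^2/r^2$ on, and
\begin{equation}\label{eq:bound}
\|z(t)\|\le\tfrac12\sqrt R\,\delta\qquad\text{for all }t\ge T .
\end{equation}
In particular, if $R\le4$, then $z(t)\in\B_\delta$ for all $t\ge T$.
\end{prop}

\begin{proof}
Take $T$ from Lemma~\ref{lem:main}, and let $x,y,z$ denote values at time $T$. For $t\ge T$, put $h=x(t)-x$. By \eqref{eq:tilt} with $w=y$,
\[
\ip{y}{h}\le V(x)-V(x+h)=\ip{y}{h}-\tfrac12\|\bar B^\top h\|^2 .
\]
Hence $\bar B^\top h=0$. So $V$ has not changed, and \eqref{eq:length} gives $h=0$.

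Applying \eqref{eq:R} to each of the $m$ coordinates and adding shows that the smallest axis-parallel box containing $x_1,\dots,x_N$ has squared diagonal at most $R\|z\|^2$. Its center $c$ is therefore within $\frac12\sqrt R\,\|z\|$ of every agent. Since $y=-\bar Bz$, we have $\sum_iy_i=0$ and $\|z\|^2=-\ip{x}{y}$. Since $y\in C$, we have $\|y_i\|\le\delta_i$. Thus
\[
\|z\|^2=\sum_i\ip{c-x_i}{y_i}\le\tfrac12\sqrt R\,\|z\|\,\delta .\qedhere
\]
\end{proof}

\begin{rem}
The Cauchy--Schwarz inequality along a shortest path shows that $R$ is at most the diameter of $\cG$. Applied to both arcs of a cycle, it shows that $R\le N/4$ if any two vertices lie on a common cycle. Hence $R\le4$ for all graphs of diameter at most $4$ and for all $2$-connected graphs with $N\le16$. The latter class covers the rigid networks of three to seven agents simulated in \cite{AJ}.
\end{rem}

\begin{rem}
On every connected graph, each single edge obeys the bound $\|z_k(T)\|\le\delta/2$, which does not involve the topology. To see this, take an edge $\{a,b\}$ with $x_a\ne x_b$ at time $T$. Let $v$ be the unit vector along $x_a-x_b$, and put $\xi_i=\ip{v}{x_i}$. Set $\chi_i=1$ if $\xi_i\ge\xi_a$, and $\chi_i=-1$ otherwise. As $|(L\xi)_i|=|\ip{v}{y_i}|\le\delta_i$,
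\[
\delta\ge\chi^\top L\xi=\sum_{\text{edges }\{i,j\}}(\chi_i-\chi_j)(\xi_i-\xi_j)\ge2\|x_a-x_b\|,
\]
because every term of the sum is nonnegative.
\end{rem}

\subsection{Distance-Based Formation With Finite Sets of Actions}

For an initial error $e_0$, define
\begin{align*}
\rho&:=\big(r^2/(2\|B\|^2)\big)^{1/3},\\
\bar\delta&:=\sup\{\|e(x)\|:\ \|e(x)\|\le\|e_0\|,\ \|\nabla J(x)\|\le\delta\},
\end{align*}
where $e(x)$ is the error of the configuration $x$. Note that $\bar\delta\le\|e_0\|$.

\begin{prop}\label{prop:form}
Let $\cG$ be connected, assume (A1), and take $P=J$. Every solution of \eqref{eq:loop} converges to a point, and there is a time $T\le\|e_0\|^2/(2r^2)$ such that $e(t)\in\B_{\bar\delta}$ for all $t\ge T$. If $\bar\delta<\rho$, and in particular if $\|e_0\|<\rho$, then the solution is constant from $T$ on, so that $\dot z(t)=0$ and $\dot e(t)=0$ for all $t>T$.
\end{prop}

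\begin{proof}
By \eqref{eq:length}, $J$ is nonincreasing, hence convergent, and so $x(t)$ is Cauchy as $t\to\infty$. Take $T$ from Lemma~\ref{lem:main}, and let $x,y,z,e$ denote values at time $T$. Since $\|y\|\le\delta$, we get $\|e(t)\|\le\|e\|\le\bar\delta$ for $t\ge T$.

For such $t$, put $h=x(t)-x$, $g=\bar B^\top h$ and $f=e(t)-e$. Then $f_k=2\ip{z_k}{g_k}+\|g_k\|^2$ and $\ip{y}{h}=-\sum_ke_k\ip{z_k}{g_k}$, so
\begin{align*}
\ip{y}{h}&=-\tfrac12\ip{e}{f}+\tfrac12\textstyle\sum_ke_k\|g_k\|^2,\\
J(x)-J(x+h)&=-\tfrac12\ip{e}{f}-\tfrac14\|f\|^2 .
\end{align*}
Now \eqref{eq:tilt} with $w=y$ gives $\|f\|^2\le2\bar\delta\|g\|^2$, and \eqref{eq:length} gives $r\|h\|\le\bar\delta\|f\|$. Therefore
\[
r^2\|h\|^2\le2\bar\delta^{\,3}\|B\|^2\|h\|^2,
\]
which forces $h=0$ when $\bar\delta<\rho$.
\end{proof}

This proves \cite[Prop.~2]{AJ} on the neighborhood $\|e_0\|<\rho$, with no rigidity assumption. Further assumptions make the radius explicit.

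\begin{rem}
If $\|\nabla J\|\ge\sigma\|e\|$ on the set $\{\|e\|\le\|e_0\|\}$ for some $\sigma>0$, then $\bar\delta\le\delta/\sigma$. There are two simple cases.
\begin{itemize}
\item If $\cG$ is a tree and $\|e_0\|<\min_kd_k^2$, then one can take $\sigma^2=\lambda_2(\min_kd_k^2-\|e_0\|)$. Indeed, $B$ is injective, so $\|\bar BD_ze\|^2\ge\lambda_2\sum_k\|z_k\|^2e_k^2$.
\item Suppose that $\bar BD_z$ is injective wherever $e=0$, as it is when all realizations of the distances are minimally and infinitesimally rigid. The sublevel sets of $\|e\|$ are compact in $z$. By continuity, one $\sigma$ then works for all sufficiently small $\|e_0\|$, independently of the action sets.
\end{itemize}
Scaling all actions by $\varepsilon$ scales $\delta$ by $\varepsilon$ and $\rho$ by $\varepsilon^{2/3}$. In both cases, the condition $\bar\delta<\rho$ therefore holds for a fixed admissible $e_0$ once $\varepsilon$ is small.
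\end{rem}

\section{Examples}\label{sec:ex}

The following exact examples are not needed for the proofs above. They show that the differences from \cite{AJ} are necessary.

\begin{exm}[The radius $\delta$ fails]
Take $m=1$ and a path with six agents at $x_i=i$, so that $y=(1,0,0,0,0,-1)$ for $P=V$. Let $\cU_i=\{0,\pm2\delta_i\}$, with $\delta_1=\delta_6=1.01$ and $\delta_i=0.01$ otherwise. Zero is the only nearest action of each agent, so no agent moves. Yet $\|z\|=\sqrt5>2.06=\delta$.

Identical agents do not help. On a path with twelve agents, let $\cU_i=\{0,\pm2\}$ and $x_{k+1}-x_k=\min\{k,12-k\}$. Then $|y_i|=1=\delta_i$ for all $i$, so this is an equilibrium, and $\|z\|^2=146>144=\delta^2$.

The step that fails is \cite[Lem.~3]{AJ}. It amounts to $\|z\|\le\|\bar Bz\|$ on the image of $\bar B^\top$, which is true only if $\lambda_2\ge1$.
\end{exm}

\begin{exm}[The factor in \eqref{eq:bound} is optimal]
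Fix any connected $\cG$ and any $m$. Choose $a,b,\xi$ attaining \eqref{eq:R}, scaled so that $\xi_a-\xi_b=R$. Then $\|B^\top\xi\|^2=R$. The nonnegative quadratic form $\zeta\mapsto R\|B^\top\zeta\|^2-(\zeta_a-\zeta_b)^2$ vanishes at $\xi$, and hence so does its gradient. Thus $L\xi$ equals $1$ at $a$, $-1$ at $b$, and $0$ elsewhere.

For $\varepsilon>0$, put $x_i=\xi_i\nu_1$, $\alpha_i=|(L\xi)_i|+\varepsilon$ and
\[
\cU_i=\{0,\pm2\alpha_i\nu_1,\pm2\varepsilon\nu_2,\dots,\pm2\varepsilon\nu_m\}.
\]
The cell $C_i=[-\alpha_i,\alpha_i]\times[-\varepsilon,\varepsilon]^{m-1}$ contains $y_i=-(L\xi)_i\nu_1$, so $x$ is an equilibrium with $\|z\|=\sqrt R$. With the smallest admissible $\delta_i$, we have $\delta\to2$ as $\varepsilon\to0$. Hence $\frac12\sqrt R$ cannot be lowered. In particular, \cite[Prop.~1]{AJ} holds on $\cG$ for all action sets satisfying (A1) if and only if $R\le4$.
\end{exm}

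The proof of \cite[Prop.~2]{AJ} works in the neighborhood $\|e_0\|<\min_kd_k^2$ and arrives at the radius $\delta/c_2$, where $c_2^2=\sum_k(d_k^2-\min_ld_l^2)$. The last two examples concern these choices, with $P=J$.

\begin{exm}[The radius $\delta/c_2$ fails]
Take $m=1$, a path with three agents, $\cU_i=\{0,\pm2\}$, $d=(1,20)$ and $z=(1.1,20)$. Then $e=(0.21,0)$ and $|y_i|\le0.231<1=\delta_i$. This is an equilibrium inside the above neighborhood, but $\|e\|=0.21>3/\sqrt{399}=\delta/c_2$.
\end{exm}

\begin{exm}[The neighborhood must depend on the actions]
Take $m=3$ and a star with leaves $1,\dots,4$, hub $5$, and all $d_k=2$. Fix a small $\varepsilon>0$. Let $q=(1,0)$, and let $p_1,\dots,p_4$ be the points $(\pm\varepsilon,0)$ and $(0,\pm\varepsilon)$. Place leaf $k$ at $(p_k,\sqrt{4-\|q-p_k\|^2})$ and the hub at $(p,0)$, where $p\in\R^2$. Then $e_k=\|p\|^2-1-2\ip{p_k}{p-q}$, and
\[
J=(\|p\|^2-1)^2+2\varepsilon^2\|p-q\|^2 .
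\]
The first two coordinates of $y_5$ form the vector $4\varepsilon^2q-4(\|p\|^2-1+\varepsilon^2)p$. It equals $4\varepsilon^2q$ on the whole arc
\[
p(\theta)=\sqrt{1-\varepsilon^2}\,(\cos\theta,\sin\theta),\qquad\varepsilon\le\theta\le2\varepsilon .
\]
Let $\tau(\theta)=(\sin\theta,-\cos\theta,0)$ be the unit tangent in the direction of decreasing $\theta$. For $j=1,2$, put $v_j=8\varepsilon^2\sin(j\varepsilon)\,\tau(j\varepsilon)$, so that $\ip{y_5}{v_j}=\frac12\|v_j\|^2$ on the arc. The sets
\begin{align*}
\cU_5&=\{0,\ v_1,\ v_2,\ -v_1-v_2,\ \pm K\nu_3\},\\
\cU_k&=\{0,\pm K\nu_1,\pm K\nu_2,\pm K\nu_3\},\qquad k\le4,
\end{align*}
satisfy (A1). For large $K$, at every point of the arc, $\phi_5(y_5)=\{0,v_1,v_2\}$ and $\phi_k(y_k)=\{0\}$ for $k\le4$.

For some $\kappa>0$, the triangle $\conv\{0,v_1,v_2\}$ contains $\kappa\tau(\theta)$ for all $\theta\in[\varepsilon,2\varepsilon]$. Keep the leaves fixed and start the hub at $\theta=2\varepsilon$. Let it follow the arc at speed $\kappa$ during the intervals $[n,n+\gamma2^{-n}]$, $n=1,2,\dots$, and rest at all other times. For small $\gamma>0$ it never leaves the arc, so this is a solution of \eqref{eq:loop}. Since $\|\dot z\|=2\kappa$ inside each of these intervals, $\dot z\not\to0$.

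As $\varepsilon\to0$, we have $\|e_0\|=2\sqrt{J(x(0))}\sim6\varepsilon^2$ and $r=\|v_1\|\sim8\varepsilon^3$. Hence
\[
\|e_0\|\sim\tfrac32\,r^{2/3}\to0 ,
\]
while $\rho=10^{-1/3}r^{2/3}$. For this fixed graph and these fixed distances, no neighborhood $\|e_0\|<c$ with $c>0$ independent of the actions guarantees $\dot z\to0$ for all solutions. Moreover, the order $r^{2/3}$ of $\rho$ cannot be improved here.
\end{exm}

\section{Conclusion}\label{sec:concl}

For single integrators on a connected undirected graph under (A1), inequality \eqref{eq:key} suffices to analyze both nearest-neighbor control laws. In the consensus problem, the agents stop in finite time with error at most $\frac12\sqrt R\,\delta$, which is the optimal multiple of $\delta$ and corrects the radius in \cite{AJ}. In the formation problem, every solution converges, and the agents stop in finite time whenever the initial error is below $(r^2/(2\|B\|^2))^{1/3}$.

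\end{document}
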